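\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\G}{{\mathcal G}}
\allowdisplaybreaks

\title{Bounds for the size of the Graver basis of a Lawrence lifting
of the incidence matrix of a complete bipartite graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the elements of the Graver basis of the $h$-th Lawrence lifting of
the incidence matrix of $K_{t,r}$, that is, the primitive moves for
$t\times r\times h$ tables with fixed line sums. For
$3\le t\le r\le h\le t^{\kappa tr}$, where $\kappa>0$ is an absolute constant,
we determine the logarithm of their number up to a constant factor. For
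$n\times n\times n$ tables the number is $2^{\Theta(n^5)}$. When
$\min\{t,h/r\}\to\infty$ and $h\le t^{(1/2-\varepsilon)tr}$ for a fixed
$\varepsilon>0$, we find the leading term of the logarithm and the limiting
distribution of the logarithms of the entries of a typical element.
\end{abstract}

\section{Introduction and the main results}

Let $A_{t,r}$ be the incidence matrix of the complete bipartite graph
$K_{t,r}$, and let $\G_{t,r,h}$ be the Graver basis of its $h$-th Lawrence
lifting. This is a universal test set for three-way transportation programs,
and it contains every minimal Markov basis of the no-three-factor interaction
model. For fixed $t$ and $r$, the size $|\G_{t,r,h}|$ grows polynomially in
$h$, with degree equal to the Graver complexity $g(A_{t,r})$
(\citet{santos03}). \citet{berstein09} showed that $g(A_{3,r})=\Omega(2^r)$,
and \citet{finhold16} improved the constant. \citet{kudo12} showed that
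$g(A_{t,r})=\Omega((t-1)^r)$ for fixed $t\ge4$.

These bounds on the degree say little about the size of the basis when $h$ is
smaller than the degree. Each of them comes from one primitive relation on
circuits. By spreading the copies of one circuit of the relation of
\cite{kudo12} over the unused slices, one gets
$\log|\G_{t,r,h}|=\Omega(rh\log t)$ for large $r$ and $2tr\le h\le t^{r/2}$.
We have not found a better lower bound for this range in the literature.
Related work gives explicit Markov bases for $3\times3\times h$ and
$4\times4\times4$ tables (\cite{aoki03}, \cite{hemmecke05}), shows that Markov
moves for three-way tables can be arbitrarily complicated (\cite{loera06}), and
compares the sizes of different bases on specially built toric ideals
(\cite{tatakis19}).

We improve the above bound on $\log|\G_{t,r,h}|$ by a factor of order $t^2r$
and prove that no further improvement in order is possible. The three
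directions of a table play the same role, so we assume $3\le t\le r\le h$
throughout. Logarithms are natural unless a base is shown, and
$y_+=\max\{y,0\}$. Put
\[
 q=\min\Bigl\{t,\frac hr\Bigr\},\qquad
 \beta=\Bigl(1-\frac{2\log h}{tr\log q}\Bigr)_+\quad(\text{for }q>1).
\]
Constants implied by $O$, $\Omega$ and $\Theta$ are absolute. A term $o(1)$
tends to zero as $q\to\infty$, uniformly in $t,r,h$.

\begin{Theorem}\label{thm:main}
As $q\to\infty$,
\[
 \log|\G_{t,r,h}|=\Bigl(\frac{\beta^2}{4}+o(1)\Bigr)\,t^2r^2h\log q .
\]
\end{Theorem}

This gives the leading term when $h\le t^{(1/2-\varepsilon)tr}$ for a fixed
$\varepsilon>0$, because $\beta$ is then bounded away from zero. The next
theorem also covers bounded $q$. It therefore includes cubical tables, and the
case of fixed $t$ studied in \cite{berstein09} and \cite{kudo12}.

\begin{Theorem}\label{thm:order}
There is an absolute constant $\kappa>0$ such that, for
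$3\le t\le r\le h\le t^{\kappa tr}$,
\[
 \log|\G_{t,r,h}|=\Theta\bigl(t^2r^2h\log(2q)\bigr).
\]
In particular $|\G_{n,n,n}|=2^{\Theta(n^5)}$ as $n\to\infty$.
\end{Theorem}

Counting all moves with entries up to the bound $q^{(1/2+o(1))tr}$ proved
below would give the constant $1/2$ in Theorem \ref{thm:main}. The constant
for $\beta=1$ is $1/4$ because the logarithms of the entries are typically
spread evenly over their range.

\begin{Theorem}\label{thm:typical}
Let $x$ be uniformly distributed on $\G_{t,r,h}$ and let $q\to\infty$. With
probability $1-o(1)$, the empirical distribution of the $trh$ numbers
$2\log(1+|x_{ijk}|)/(tr\log q)$ is within L\'evy distance $o(1)$ of the
distribution of $(\xi-1+\beta)_+$, where $\xi$ is uniform on $[0,1]$.
\end{Theorem}

Section \ref{sec:prelim} fixes notation and states the results that we quote.
The three theorems are proved in Section \ref{sec:proof}. In Section
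\ref{sec:disc} we return to the Graver complexity and compare $\G_{t,r,h}$
with the universal Gr\"obner basis.

\section{Preliminaries}\label{sec:prelim}

We write $x\sqsubseteq y$ if each $x_i$ lies in the closed interval with
endpoints $0$ and $y_i$. A sum is {\it conformal} if each summand is
$\sqsubseteq$ the total. The {\it Graver basis} of an integer matrix $B$, or of
the lattice $\ker_\Z(B)$, consists of the $\sqsubseteq$-minimal nonzero vectors
of this lattice. The {\it circuits} are the nonzero lattice vectors with
minimal support and coprime entries. The following facts are standard.

\begin{Prop}\label{prop:std}
{\rm (See \cite[Chapter 4]{sturmfels96}.)} Let $B$ have $n$ columns.
\begin{enumerate}
\item[\rm(i)] Every vector of $\ker_\Z(B)$ is a conformal sum of Graver
elements.
\item[\rm(ii)] If all entries of all circuits are at most $D$ in absolute
value, then every Graver element has $1$-norm at most $n^2D$. This hypothesis
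holds if $D\ge1$ bounds the absolute values of all minors of $B$.
\end{enumerate}
\end{Prop}

Let $V$ and $U$, with $|V|=t$ and $|U|=r$, be the two sides of $K_{t,r}$. We
call their elements rows and columns, and we call the edges in $E=V\times U$
{\it cells}. Put $A=A_{t,r}$ and $L=\ker_\Z(A)$. The lattice $L$ has rank
$d=(t-1)(r-1)$. The matrix $A$ is totally unimodular, and its Graver elements
are its circuits. These are the cycles of $K_{t,r}$ with alternating signs, so
each has at most $2t$ nonzero entries. As in \cite{berstein09}, a circuit is
written as a vertex sequence $(v,u,v',u',\dots)$, with value $+1$ on $(v,u)$.
For a subgraph with a chosen spanning forest, the fundamental circuits form a
basis of the vectors of $L$ supported in that subgraph, and they are the
columns of a totally unimodular matrix.

The {\it $h$-th Lawrence lifting} $A^{(h)}$ is the matrix of the equations
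$Ax^k=0$ $(1\le k\le h)$ and $\sum_kx^k=0$. We call a vector
$x=(x^1,\dots,x^h)\in\ker_\Z(A^{(h)})$ a {\it move} and $x^k$ its $k$-th
{\it slice}. Thus $\G=\G_{t,r,h}$ is the set of $\sqsubseteq$-minimal nonzero
moves; $x$ and $-x$ are counted separately. The {\it Graver complexity} $g(A)$
is the maximum, over all $h$, of the number of nonzero slices of an element of
$\G_{t,r,h}$.

We use one deeper result, whose proof builds on a construction of
\citet{hastad94}.

\begin{Prop}\label{prop:av}
\cite{alon97} \ The largest absolute value $\chi(n)$ of an entry of the inverse
of an invertible $n\times n$ matrix with entries $0,1$ satisfies
$\log\chi(n)/(n\log n)\to1/2$ as $n\to\infty$.
\end{Prop}

A {\it multiplier} of length $p\ge1$ and gain $N$ consists of
\begin{itemize}
\item a real vector $w=(w_0,\dots,w_p)$ without zero entries, such that
$w_0=1$ and $|w_p|=\max_i|w_i|=N$;
\item sets $I_1,\dots,I_p\subseteq\{0,\dots,p\}$ whose indicator vectors form a
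basis of $w^\perp$.
\end{itemize}

\begin{Example}\label{ex:av}
For each $n$ there is a multiplier of length $p\le n$ and gain $\chi(n)$. Let
$B$ attain $\chi(n)$, let $y$ be a column of $B^{-1}$ containing an extremal
entry, and let $b=By$, a unit vector. The kernel of the $0,1$ matrix
$(b\mid B)$ is spanned by $(1,-y)$. Delete the columns where this vector is
zero, move an extremal entry of $y$ to the last position, and take a basis
among the rows.
\end{Example}

\begin{Example}\label{ex:double}
The {\it doubling multiplier} has $w=(1,-1,-1,2)$ and the sets $\{0,1\}$,
$\{0,2\}$, $\{1,2,3\}$. The indicator vectors of these sets appear in the bold
cells of the following three circuits of $A_{3,4}$:
\[
\begin{pmatrix}{\bf1}&-1&0&{\bf0}\\-1&{\bf1}&0&0\\0&0&{\bf0}&0\end{pmatrix},\
\begin{pmatrix}{\bf1}&0&-1&{\bf0}\\0&{\bf0}&0&0\\-1&0&{\bf1}&0\end{pmatrix},\
\begin{pmatrix}{\bf0}&0&-1&{\bf1}\\0&{\bf1}&0&-1\\0&-1&{\bf1}&0\end{pmatrix}.
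\]
\end{Example}

\section{Proof of the main theorems}\label{sec:proof}

Lemmas \ref{lem:lower} and \ref{lem:chain} give the lower bounds. Like the
recursions in \cite{berstein09} and \cite{kudo12}, they compose many small
multiplications by means of circuits. We use the circuits dually, to force
weights of very different sizes on the cells. The remaining slices can then be
filled almost freely. Lemmas \ref{lem:relax}--\ref{lem:count} give the upper
bounds.

Fix a multiplier of length $p\le t$ and gain $N$, and an integer $J\ge1$. Put
\[
 M=Jp,\qquad \ell=\lceil\log_2(2t^2r)\rceil .
\]
A {\it chain} is a sequence $Z=(e_0,\dots,e_{M+3\ell})$ of distinct cells. We
identify $e_\nu$ with the corresponding unit vector of $\Z^Z$. The chain is
covered by $J$ {\it main groups} $(e_{jp},\dots,e_{jp+p})$, $0\le j<J$, and
$\ell$ {\it doubling groups} $(e_{M+3j},\dots,e_{M+3j+3})$, $0\le j<\ell$.
Consecutive groups share one cell. The {\it relations} of the $j$-th main group
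are the $p$ vectors $\sum_{i\in I}e_{jp+i}$ with $I\in\{I_1,\dots,I_p\}$. Each
doubling group has three relations, defined in the same way from Example
\ref{ex:double}. We say that the chain {\it fits into $h_0$ slices} if
\begin{enumerate}
\item[(a)] each $e_\nu$ is the restriction to $Z$ of a circuit $z_\nu$ of $A$;
\item[(b)] each relation $\rho$ is the restriction to $Z$ of a circuit
$\gamma_\rho$ of $A$, and the $\gamma_\rho$ can be divided into $h_0$ classes,
each consisting of pairwise vertex-disjoint circuits.
\end{enumerate}

\begin{Lemma}\label{lem:lower}
If a chain fits into $h_0\le h-3$ slices, then
\[
 \log|\G|\ \ge\ (h-h_0-3)\,p\sum_{j=0}^{J-1}(j\log N-\log h)_+ .
\]
\end{Lemma}

\begin{proof}
Put $K=2^\ell$ and $e_*=e_{M+3\ell}$. Since $p\le t$ and $M+1\le tr$, we have
$K\ge2p(M+1)$. Let $a$ be the real vector on $Z$ with $a_0=1$ that is
orthogonal to all relations. It is determined group by group and has no zero
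entry. We have $a_{jp+i}=w_p^jw_i$ on the main groups, and $a_*=Ka_M$. In
particular $|a_\nu|\le|a_M|=N^J$ for $\nu\le M$. The relations of the main
groups span the space of all real vectors on $e_0,\dots,e_M$ that are
orthogonal to $a$.

Let $\tau_\nu=Ka_M/((M+1)a_\nu)$ for $\nu\le M$, and $\tau_\nu=0$ otherwise.
Then $\tau-Ke_M$ is orthogonal to $a$, so it is a real combination of main
relations. Round the coefficients to nearest integers, and write the resulting
vector as $s-Ke_M$. Each cell occurs in at most $2p$ main relations, so
$|s_\nu-\tau_\nu|\le p$. On the other hand,
$|\tau_\nu|\ge2p|a_M/a_\nu|\ge2p$ for $\nu\le M$. Hence, for $\nu\le M$, the
product $a_\nu s_\nu$ has the sign of $a_*$, and $|s_\nu|\ge|a_M/a_\nu|$. This
gives
\begin{equation}\label{eq:big}
 |s_{jp+i}|\ge N^{J-1-j}\qquad(0\le j<J,\ 1\le i\le p).
\end{equation}
In a doubling group, the third relation minus the other two equals the last
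cell minus twice the first. So $e_*-Ke_M$ is an integer combination of
relations. Therefore there are integers $n_\rho$ with
\[
 s-e_*=\sum_\rho n_\rho\rho,\qquad\text{and so}\qquad a\cdot s=a_* .
\]

Let $h'=h-h_0-2$, and take any conformal decomposition $s=s^1+\dots+s^{h'}$
into integer vectors. Define a move $x$ with the following slices:
\begin{enumerate}
\item the $h'$ slices $\sum_\nu s^k_\nu z_\nu$, $1\le k\le h'$;
\item the slice $-z_*$, where $z_*=z_{M+3\ell}$;
\item for each class, the slice $-\sum n_\rho\gamma_\rho$, summed over the
class;
\item the negative of the sum of all these slices.
\end{enumerate}
The last slice vanishes on $Z$. By Proposition \ref{prop:std}(i) there is
$\bar x\in\G$ with $\bar x\sqsubseteq x$ whose slice of the second kind is
nonzero at $e_*$. This slice restricts to $-e_*$ on $Z$. Each slice of
$\bar x$ of the third kind is supported on vertex-disjoint circuits
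$\gamma_\rho$, so it is a combination of them, and its restriction to $Z$ is
orthogonal to $a$. Let $\bar s^k\sqsubseteq s^k$ be the restrictions of the
first $h'$ slices of $\bar x$. The slices of $\bar x$ sum to zero, so
\[
 \sum_{k,\nu}a_\nu\bar s^k_\nu=a_*=\sum_{k,\nu}a_\nu s^k_\nu .
\]
All nonzero terms have the sign of $a_*$, and each term on the left is at most
the corresponding term on the right in absolute value. Hence $\bar s^k=s^k$
for all $k$.

Different decompositions of $s$ thus give different elements of $\G$. The entry
$s_\nu$ can be decomposed in
\[
 \binom{|s_\nu|+h'-1}{h'-1}\ge\max\bigl\{1,(|s_\nu|/h)^{h'-1}\bigr\}
\]
ways. Multiplying over $\nu$ and using \eqref{eq:big} proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:chain}
\begin{enumerate}
\item[\rm(i)] Let $c$ be an integer with $2p+2\le c<t/2$ and
$M+3\ell<(t-c)(r-c)$. Then there is a chain that fits into at most
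$4pM/c+2p+3\ell$ slices.
\item[\rm(ii)] If the multiplier is the doubling multiplier and
$M+3\ell+2\le r$, then there is a chain that fits into $M+3\ell$ slices.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Set aside $c$ rows $v'_i$ and $c$ columns $u'_i$, indexed modulo $c$, as
{\it connectors}. Number the remaining $t'=t-c$ rows and $r'=r-c$ columns from
$0$. For $\nu=t'j+i$ with $0\le i<t'$ and $0\le j<r'$, let $e_\nu$ be the cell
in row $i$ and column $(i+j)\bmod r'$. These cells are distinct.

Any $c$ consecutive cells form a matching. Their rows differ because $c<t'$.
Two of them with the same $j$ lie in different columns because $t'\le r'$. For
two with parameters $(i,j)$ and $(i',j+1)$ we have $t'+i'-i\le c-1$, so
$2\le i-i'<r'$, and again the columns differ.

Write $e_\nu=(v_\nu,u_\nu)$. If $\nu_1,\dots,\nu_k$ are distinct and lie among
$c$ consecutive indices, then
\[
 (v_{\nu_1},u_{\nu_1},v'_{\nu_1},u'_{\nu_1},\
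  v_{\nu_2},u_{\nu_2},v'_{\nu_2},u'_{\nu_2},\ \dots,\
  v_{\nu_k},u_{\nu_k},v'_{\nu_k},u'_{\nu_k})
\]
is a circuit. It has value $+1$ on each $e_{\nu_i}$, and each of its other
edges meets a connector. So its restriction to $Z$ is $\sum_ie_{\nu_i}$. As
$c\ge\max\{p+1,4\}$, this supplies all the $z_\nu$ and $\gamma_\rho$.

Cut the sequence of main groups into runs of
$f=\lfloor(c-1)/p\rfloor\ge c/(2p)$ consecutive groups, the last run possibly
being shorter. A run covers at most $c$ consecutive cells, and its groups of
the same parity are disjoint. For each run, each parity and each $i\le p$, form
a class from the circuits of the $i$-th relations of these groups. The circuits
in a class are vertex-disjoint. Give each doubling relation its own class. The
number of classes is at most $2p(J/f+1)+3\ell\le4pM/c+2p+3\ell$.

(ii) Take three rows $v_0,v_1,v_2$ and distinct columns $u_\nu$, and put
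$e_\nu=(v_{\nu\bmod3},u_\nu)$. On each group use the three circuits of Example
\ref{ex:double}, each in its own class. Each column contains at most one cell
of $Z$, so these circuits have the required restrictions. Some column contains
no cell of $Z$, and for $z_\nu$ we take a $4$-cycle through $e_\nu$ and that
column.
\end{proof}

We turn to the upper bounds. For $Y\subseteq E$, let $L_Y$ be the lattice of
all $(y^1,\dots,y^{h+1})\in L^{h+1}$ such that $\sum_ky^k$ vanishes on $Y$.

\begin{Lemma}\label{lem:relax}
If $|Y|=m\le d$, then every Graver element of $L_Y$ has $1$-norm at most
$e^{O(tr)}q^{m/2}$.
\end{Lemma}

\begin{proof}
Suppose first that $h\ge tr$, so that $q=t$. Decompose each slice of a Graver
element conformally into circuits of $A$, and restrict these circuits to $Y$.
This gives a multiset of vectors with sum zero, in which no nonempty proper
submultiset has sum zero. Its vector of multiplicities is therefore a Graver
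element of the matrix whose columns are all vectors in $\{0,\pm1\}^Y$ with at
most $2t$ nonzero entries. This matrix has at most $3^m$ columns, and its
minors are at most $(2t)^{m/2}$ by Hadamard's inequality. By Proposition
\ref{prop:std}(ii), the multiset has at most $9^m(2t)^{m/2}$ members. Each
member comes from a circuit of $1$-norm at most $2t$, and the claim follows.

Now let $h<tr$, so that $q=h/r$. The lattice $L_Y$ has at most $(tr)^2$
coordinates. By Proposition \ref{prop:std}(ii) it suffices to bound the entries
of a circuit $y$ of $L_Y$. Let $E_k$ be the support of $y^k$, and let $m_k$ be
the cycle rank of this subgraph. Every column vertex that meets $E_k$ has
degree at least two. Hence $m_k\ge|E_k|-t-|E_k|/2$, that is,
$|E_k|\le2(m_k+t)$.

Choose a spanning forest in each $E_k$. Let $P$ be the matrix whose columns are
the restrictions to $Y$ of all the resulting $\sum_km_k$ fundamental circuits.
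The coordinates of $y$ with respect to these circuits are coprime integers, and
they span $\ker P$. So $P$ has rank $m'=\sum_km_k-1\le m$, and by Cramer's rule
each coordinate is bounded by an $m'\times m'$ minor of $P$. Also
\[
 \sum_k|E_k|\le2\bigl(m+1+t(h+1)\bigr)\le6th=6qtr .
\]
Consider a minor that uses $j_k$ circuits from the $k$-th slice. By the
Cauchy--Binet formula and total unimodularity, these $j_k$ circuits have Gram
determinant at most $\binom{|E_k|}{j_k}$. Deleting coordinates does not
increase a Gram determinant. By Fischer's inequality, the square of the minor
is at most
\[
 \prod_k\binom{|E_k|}{j_k}\le\binom{\sum_k|E_k|}{m'}
 \le\frac{(6qtr)^{m'}}{m'!}\le e^{6tr}q^m .
\]
Thus the entries of $y$ are at most $(m+1)e^{3tr}q^{m/2}$ in absolute value.
\end{proof}

The next lemma is the key to the constant $1/4$. If a Graver element is large
on a subgraph that carries all but $m$ dimensions of $L$, then in trying to
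halve it we have to meet only $m$ equations exactly.

\begin{Lemma}\label{lem:half}
Let $Y,F\subseteq E$ with $|Y|=m\le d$ and $F\ne\emptyset$. Suppose that every
vector of $L$ that vanishes on $Y$ is supported in $F$. Let $x\in\G$ and
$\mu_k=\min_{e\in F}|x^k_e|$. Then
\[
 \sum_{k=1}^h\lfloor\mu_k/2\rfloor\le e^{O(tr)}q^{m/2}.
\]
\end{Lemma}

\begin{proof}
By total unimodularity we can write $x^k=y^k+\bar y^k$ with
$y^k,\bar y^k\in L$, where each entry of either summand is the corresponding
entry of $x^k/2$ rounded up or down. The differences $y^k-\bar y^k$ lie in
$\{0,\pm1\}^E$. Pair up slices with equal differences, and interchange $y^k$
and $\bar y^k$ in one slice of each pair. At most $3^{tr}$ slices remain
unpaired. Since $\sum_kx^k=0$, the vector
$\delta=\sum_ky^k=\frac12\sum_k(y^k-\bar y^k)$ satisfies
$\|\delta\|_1\le tr\,3^{tr}$.

Decompose $(y^1,\dots,y^h,-\delta)\in L_Y$ conformally into Graver elements of
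$L_Y$. At most $\|\delta\|_1$ of them have a nonzero last slice. Write their
sum as $(b^1,\dots,b^h,-\delta)$. By Lemma \ref{lem:relax}, its $1$-norm is at
most $\Delta=e^{O(tr)}q^{m/2}$. We have $y^k-b^k\sqsubseteq y^k\sqsubseteq x^k$.
The vector
\[
 \omega=-\sum_k(y^k-b^k)=\sum_kb^k-\delta
\]
lies in $L$, vanishes on $Y$, and has $1$-norm at most $\Delta$. So it is a sum
of at most $\Delta$ circuits of $A$ supported in $F$.

Put $\sigma_k=(\lfloor\mu_k/2\rfloor-\|b^k\|_1)_+$. For $e\in F$, the entry
$y^k_e-b^k_e$ is at distance at least $\sigma_k$ from both $0$ and $x^k_e$.
Suppose that $\sum_k\lfloor\mu_k/2\rfloor>2\Delta$. Then
$\sum_k\sigma_k>\Delta$. We can therefore distribute the circuits of $\omega$
among the slices $y^k-b^k$ so that slice $k$ receives at most $\sigma_k$ of
them, and some slice $k_0$ receives fewer than $\sigma_{k_0}$. The result is a
move $x'\sqsubseteq x$. Its entries on $F$ in slice $k_0$ lie strictly between
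$0$ and the corresponding entries of $x$. This contradicts $x\in\G$.
\end{proof}

For each $y\in L$, fix a spanning tree of $K_{t,r}$ of maximum weight for the
weights $|y_e|$. List the cells outside the tree as $f_1,\dots,f_d$ in order of
nondecreasing weight, and let $\lambda_m(y)=|y_{f_m}|$. Define
\begin{align*}
 S(x)&=\sum_{k=1}^h\sum_{m=1}^d\log\bigl(1+\lambda_m(x^k)\bigr),&
 \theta_m&=\Bigl(\frac m2\log q-\log h\Bigr)_+,\\
 \Phi&=\int_0^{tr}\Bigl(\frac y2\log q-\log h\Bigr)_+dy .
\end{align*}
Then $\sum_{m=1}^d\theta_m\le\Phi\le\frac14t^2r^2\log q$. For $q>1$ we have
$\Phi=\frac14\beta^2t^2r^2\log q$.

\begin{Lemma}\label{lem:count}
\begin{enumerate}
\item[\rm(i)] For $x\in\G$ and $1\le m\le d$,
\[
 \frac1h\sum_{k=1}^h\bigl(1+\lambda_m(x^k)\bigr)\le e^{\theta_m+O(tr)}.
\]
\item[\rm(ii)] For every real $R$, at most $\exp(R+O(trh\log(tr)))$ elements
$x\in\G$ satisfy $S(x)\le R$.
\end{enumerate}
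\end{Lemma}

\begin{proof}
Fix $m$. For a slice $x^k$, let $Y=\{f_1,\dots,f_{m-1}\}$, and let $F$ be the
union of the fundamental circuits of $f_m,\dots,f_d$. The pair $(Y,F)$
satisfies the hypothesis of Lemma \ref{lem:half}. Since the tree has maximum
weight, every cell on the fundamental circuit of $f_i$ has weight at least that
of $f_i$. Hence $|x^k_e|\ge\lambda_m(x^k)$ for all $e\in F$. There are at most
$4^{tr}$ pairs $(Y,F)$. Applying Lemma \ref{lem:half} to each pair that occurs
and adding, we obtain
\begin{equation}\label{eq:sum}
 \sum_k\lfloor\lambda_m(x^k)/2\rfloor\le e^{O(tr)}q^{m/2}.
\end{equation}
Now (i) follows from $1+\lambda\le2+2\lfloor\lambda/2\rfloor$.

A slice is determined by the list $f_1,\dots,f_d$, its signs on these cells,
and the values $\lambda_1,\dots,\lambda_d$. The lists and signs of all slices
can be chosen in at most $(2tr)^{trh}$ ways. By \eqref{eq:sum}, each
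$1+\lambda_m(x^k)$ lies in one of $O(t^2r^2)$ intervals $[2^j,2^{j+1})$, so the
intervals can be chosen in $\exp(O(trh\log(tr)))$ ways. Given the intervals,
the number of choices for the values is the product of the numbers $2^j$. This
product is at most $e^R$ if some choice has $S(x)\le R$. This proves (ii).
\end{proof}

By Lemma \ref{lem:count}(i) and the concavity of the logarithm, every $x\in\G$
has $S(x)\le h\Phi+O(t^2r^2h)$. So Lemma \ref{lem:count}(ii) gives, for all
$3\le t\le r\le h$,
\begin{equation}\label{eq:upper}
 \log|\G|\le h\Phi+O(t^2r^2h).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is \eqref{eq:upper}. For the lower bound, put
\[
 n=\lfloor q/(\log q)^2\rfloor,\qquad c=\lfloor t/\log q\rfloor,
\]
and take the multiplier of Example \ref{ex:av}. Since $p\le n$ and $q\le t$, we
have $2p+2\le c<t/2$ for large $q$. By Proposition \ref{prop:av},
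\[
 \log N\ge(\tfrac12-o(1))\,n\log q\ge(\tfrac12-o(1))\,p\log q .
\]
Let $J$ be the largest integer with $Jp+3\ell<(t-c)(r-c)$. Then
$M-p=(1-o(1))tr$. Since $qr\le h$, Lemma \ref{lem:chain}(i) gives a chain that
fits into
\[
 h_0\le\frac{4pM}{c}+2p+3\ell\le\frac{8qr}{\log q}+O(r)=o(1)\,h
\]
slices. The summand in Lemma \ref{lem:lower} is nondecreasing in $j$, so
\begin{align*}
 p\sum_{j=0}^{J-1}(j\log N-\log h)_+
 &\ge\int_0^{M-p}\bigl((\tfrac12-o(1))\,y\log q-\log h\bigr)_+dy\\
 &\ge\Phi-o(1)\,t^2r^2\log q .
\end{align*}
Lemma \ref{lem:lower} now gives $\log|\G|\ge h\Phi-o(1)\,t^2r^2h\log q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
The upper bound again follows from \eqref{eq:upper}. The inequality
$t\le h\le t^{\kappa tr}$ implies $r^2\ge1/\kappa$. By taking $\kappa\le1/4$
small, we may therefore assume that $r$ is as large as we wish.

Let $q_0$ be a large absolute constant, chosen before $\kappa$. Suppose that
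$q\ge q_0$. If $q=t$, then $\log h\le\frac14tr\log q$ by hypothesis. If $q<t$,
the same inequality follows from $h<tr$. So $\beta\ge1/2$, and Theorem
\ref{thm:main} gives the lower bound.

Suppose that $q<q_0$. Take the doubling multiplier and
$J=\lfloor tr/400\rfloor$. If $t\ge24$, apply Lemma \ref{lem:chain}(i) with
$c=\lfloor t/3\rfloor\ge t/4$. If $t<24$, apply Lemma \ref{lem:chain}(ii). In
both cases the hypotheses hold for large $r$, and
\[
 h_0\le0.36\,r+O(\log r)\le h/2-3 .
\]
Either $t<q_0$, and then $\log h\le\kappa tr\log q_0$, or $h<q_0r$. In both
cases $\log h\le\frac12J\log2$ if $\kappa$ is small enough. Lemma
\ref{lem:lower} gives $\log|\G|=\Omega(hJ^2)=\Omega(t^2r^2h)$, which suffices
because $q<q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Put $W=t^2r^2h\log q$. By Theorem \ref{thm:main} there is $\eta=o(1)$, which we
may take to be at least $1/\log q$, such that $\log|\G|\ge h\Phi-\eta W$. By
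Lemma \ref{lem:count}(ii), the proportion of elements with
$S(x)\le h\Phi-2\eta W$ is at most $\exp(-\eta W+O(trh\log(tr)))=o(1)$.

Let $x$ be any other element, and put
$D_{km}=\log(1+\lambda_m(x^k))-\theta_m$. Then
$\sum_{k,m}D_{km}\ge-2\eta W$. For each $m$, concavity and Lemma
\ref{lem:count}(i) give
\[
 \sum_k(D_{km})_+\le\sum_k\log\bigl(1+e^{D_{km}}\bigr)=O(trh).
\]
Therefore
\[
 \sum_{k,m}|D_{km}|\le2\eta W+O(t^2r^2h)=o(1)\,W .
\]
So the mean, over all $k$ and $m$, of the distance between
\[
 \frac{2\log(1+\lambda_m(x^k))}{tr\log q}\qquad\text{and}\qquad
 \frac{2\theta_m}{tr\log q}=\Bigl(\frac m{tr}-1+\beta\Bigr)_+
\]
is $o(1)$. The numbers $\lambda_m(x^k)$ are the absolute values of all entries
of $x$ outside the chosen spanning trees. The trees contain a proportion
$(t+r-1)/(tr)=o(1)$ of the entries, and the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}

The value of $h$ at which $\beta$ reaches zero has a natural meaning. Split the
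slices of an element of $\G$ conformally into circuits of $A$, and give each
circuit a slice of its own. The result is a Graver element of another lifting,
so there are at most $g(A)$ circuits. Hence
\[
 |\G_{t,r,h}|\le(3^{tr}h)^{g(A)},
\]
and a lower bound on the size implies one on the Graver complexity. Theorem
\ref{thm:order} with $h=\lfloor t^{\kappa tr}\rfloor$ gives
$g(A)=t^{\Omega(tr)}$ for large $r$. Theorem \ref{thm:main} with
$h=\lfloor t^{(1/2-\varepsilon)tr}\rfloor$ gives $g(A)\ge h$ for each fixed
$0<\varepsilon<1/2$ and large $t$. Conversely, let $Y$ be the complement of a
spanning tree. An element of $\G$ with a zero slice appended is a Graver
element of $L_Y$, so Lemma \ref{lem:relax} gives
\begin{equation}\label{eq:norm}
 \|x\|_1\le e^{O(tr)}q^{tr/2}\qquad(x\in\G).
\end{equation}
In particular $g(A)\le e^{O(tr)}t^{tr/2}$. For large $t$, then, $\beta$ reaches
zero when $\log h$ is asymptotic to $\log g(A)$.

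The elements that we have counted differ from those given by primitive
relations, which are circuits of a lifting. A circuit of $A^{(h)}$ has at most
$3rh+1$ nonzero entries and is determined up to sign by its support. For
$n\times n\times n$ tables there are thus only $2^{O(n^2\log n)}$ circuits. The
universal Gr\"obner basis is also much smaller than the Graver basis when $t$
is large and $h\le t^{\kappa tr}$.

\begin{Prop}\label{prop:ugb}
For $3\le t\le r\le h$, the universal Gr\"obner basis ${\mathcal U}$ of the
toric ideal of $A^{(h)}$ satisfies $\log|{\mathcal U}|=O(tr^2h\log(2q))$.
\end{Prop}

\begin{proof}
We have ${\mathcal U}\subseteq\G$. For $x\in{\mathcal U}$, the positive and
negative parts of $x$ are vertices of the convex hull of their fiber, which is
the set of nonnegative integer tables with the same line sums
\cite[Proposition 4.11 and Theorem 7.8]{sturmfels96}. Let $D$ be the bound in
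\eqref{eq:norm}. There are at most $3rh$ line sums, so at most $(D+1)^{3rh}$
fibers occur.

We count vertices by the dyadic argument of \citet{hayes83}. Suppose that, in
each coordinate, two distinct tables $y,y'$ of a fiber are both zero or both
lie in the same interval $[2^j,2^{j+1})$. Then $2y-y'$ is also in the fiber, so
$y$ is not a vertex. Each fiber that occurs therefore has at most
$(\log_2D+2)^{trh}$ vertices, and
\[
 |{\mathcal U}|\le(D+1)^{3rh}(\log_2D+2)^{2trh}.
\]
As $\log D=O(tr\log(2q))$, this gives the claim.
\end{proof}

In the range of Theorem \ref{thm:order} it follows that
$|\G|\ge|{\mathcal U}|^{\Omega(t)}$.

Two cases remain open. For bounded $q$ we have only the order of $\log|\G|$,
and we do not know whether $n^{-5}\log|\G_{n,n,n}|$ converges. For
$h\ge t^{(1/2-o(1))tr}$, Theorem \ref{thm:main} is only an upper bound. A
leading term in that range would need more precise information on
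$g(A_{t,r})$.

\end{document}
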